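# Finding the weighted analytic center of a polytope with doubly logarithmic dependence on the weights

Claude

*Autonomous unpublished manuscript*

Let $Ax\ge b$ define a polytope with $m$ constraints and nonempty interior. Give the constraints positive weights, and let $W$ be the ratio of the largest weight to the smallest. The scaling algorithm of Atkinson and Vaidya moves from the analytic center to the weighted analytic center in $O(\sqrt m\log W)$ Newton steps. We find every slack of the weighted center to relative accuracy $\varepsilon$, with no starting point, by solving $O(m\log(m+\log W)+\log\log(1/\varepsilon))$ separable convex quadratic programs with constraint matrix $A$. Suppose $A$ is an integer matrix of encoding length $\langle A\rangle$ and the other data are rational. A recent theorem on such programs then gives a total of $\mathrm{poly}(\langle A\rangle)\log\log(4W/\varepsilon)$ arithmetic operations, independent of $b$. With the four arithmetic operations and comparisons, $\Omega(\log\log W)$ operations are necessary even for an interval. If each weight may be changed by a factor $1+\varepsilon$, then $2m+1$ linear programs of size polynomial in $m/\varepsilon$ suffice, whatever $W$ is.

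The new bound makes doubly exponential weights affordable when arithmetic operations have unit cost. We use this to find the optimal face for a product of nonnegative linear functions over a rational polytope in polynomially many operations. We also show that this problem is polynomial-time equivalent to PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit. The same holds for finding the sign of a coordinate of the analytic center.

## 1. Introduction

Scaling algorithms process numerical data one bit at a time, so their running times grow with the length of the data. For network flows, the scaling method of Edmonds and Karp [7] was followed by algorithms whose operation counts do not depend on that length. Tardos [17] extended this to linear programs, with a count depending only on the constraint matrix. Atkinson and Vaidya [4] brought scaling to the weighted analytic center. In this paper we ask whether the second step can be taken for their problem too.

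Let $A\in\mathbb R^{m\times n}$ have rows $a_i^T$, and write $s_i(x)=a_i^Tx-b_i$ for the $i$th slack. We assume that $P=\{x: Ax\ge b\}$ is bounded and contains a point at which all slacks are positive. It costs nothing to allow a linear term and some zero weights. So let $c\in\mathbb R^n$, let $w_1\ge\dots\ge w_p>0$ with $1\le p\le m$, and put
$$F(x)=c^Tx-\sum_{i=1}^p w_i\ln s_i(x),\qquad W=w_1/w_p .$$
Let $\omega$ minimize $F$ over $P$. The slacks $s_1(\omega),\dots,s_p(\omega)$ are unique. When $c=0$ and $p=m$, the point $\omega$ is the *weighted analytic center*. For $0<\varepsilon\le\frac12$, we call $x\in P$ an *$\varepsilon$-center* if
$$|s_i(x)/s_i(\omega)-1|\le\varepsilon\qquad(1\le i\le p).$$

A small example shows what must be overcome. In $\mathbb R^1$, give the constraint $x\ge0$ weight 1, and give each of $1+x\ge0$ and $1-x\ge0$ weight $W$. The center satisfies $2Wx/(1-x^2)=1/x$, so
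$$\omega=(2W+1)^{-1/2}.\tag{1}$$
The unweighted center is $1/\sqrt3$. A method that changes slacks by a bounded factor per step therefore needs $\Omega(\log W)$ steps. The center is also very sensitive. If the weight of $1+x\ge 0$ is raised by one percent, then $\omega$ stays above $1/201$ however large $W$ is. So the heavy terms must be handled to high precision before the light slack is known even roughly.

The example also suggests a remedy. Near $\omega$ the two heavy terms are almost exactly the quadratic $Wx^2$, while the light term does little more than enforce $x\ge0$. Our algorithm admits the logarithms one at a time, heaviest first, and keeps the remaining constraints as plain inequalities. Newton's method then converges quadratically across the whole gap between one weight and the next. One linear program prepares the next logarithm, however small its slack may be.

Each step is a *call* to a solver for
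$$\min\ g^Tx+\tfrac12\sum_{i=1}^m q_i\,(s_i(x)-r_i)^2\quad\text{subject to}\quad \underline s_i\le s_i(x)\le \overline s_i\quad(1\le i\le m).\tag{Q}$$
Here $q_i\ge0$, the upper bounds may be infinite, and the solver returns a minimizer and Lagrange multipliers. We prove the following.

- For every polytope, $O(m\log(m+\log W)+\log\log(1/\varepsilon))$ calls give an $\varepsilon$-center (Theorem 1).
- For integer $A$ and rational $b,c,w$, the total work is $\mathrm{poly}(\langle A\rangle)\log\log(4W/\varepsilon)$ operations (Theorem 2).
- If the weights may be perturbed slightly, the dependence on $W$ disappears and linear programs suffice (Theorem 3).
- For $\varepsilon$-centers, the factor $\log\log W$ cannot be removed (Theorem 4).
- Products of nonnegative linear functions can be maximized exactly, in the sense of finding the optimal face, in polynomially many operations. A polynomial bound on bit operations is possible if and only if PosSLP is in P (Theorems 5 and 6).

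Throughout, an *operation* is an addition, subtraction, multiplication, division or comparison, at unit cost. We make no claim about the lengths of intermediate numbers. A call is more expensive than a step of [4], so our bound is the better one only when $\log W$, or the length of $b$, is large compared with the size of $A$.

Freund [9] gave a projective method for the weighted center that takes $O(mW)$ steps. The bound of [4] improved this, given the unweighted center, whose computation depends on the length of $b$. Anstreicher [3] treated a linear term together with zero weights, and Lee and Sidford [14] reduced the dependence of path following on $m$. As far as we know, all earlier bounds that are polynomial in the size of $A$ are at least linear in $\log W$. The scaling method of Hochbaum and Shanthikumar [11] for general separable convex objectives is likewise logarithmic in the range of the data. Operation counts independent of the numerical data are known for linear objectives [17, 19] and for separable quadratic ones [6, 20]. We use [6, 17, 20] as subroutines.

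Several of our ingredients are known. Newton steps subject to constraints are analyzed for self-concordant functions by Tran-Dinh, Kyrillidis and Cevher [18]. Vavasis and Ye [19] process variables in layers of decreasing magnitude. Maximizing one slack over a set of nearly optimal points is the idea behind the max central path of Allamigeon et al. [1]. What we add is an ordering by weight under which these tools cross each gap in doubly logarithmic time.

## 2. The algorithm

The algorithm works in stages $k=0,1,\dots,p$. Stage $k$ approximately minimizes
$$F_k(x)=c^Tx-\sum_{i\le k}w_i\ln s_i(x)$$
over $P$. Thus $F_0$ is linear and $F_p=F$.

Let $k\ge1$, and let $x\in P$ have its first $k$ slacks positive. The *Newton direction* at $x$ is a solution $d$ of
$$\min\ \nabla F_k(x)^Td+\tfrac12\sum_{i\le k}w_it_i^2\quad\text{subject to}\quad x+d\in P,\qquad t_i=\frac{a_i^Td}{s_i(x)}.\tag{2}$$
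This is one call. We measure $d$ by
$$\delta^2=\sum_{i\le k}\frac{w_i}{w_k}t_i^2,\qquad \rho=\max_{i\le k}|t_i|,\qquad \beta=\sum_{i\le k}w_it_i^4 .$$
The weights are sorted, so $\rho\le\delta$ and $\beta\le w_k\delta^4$. The target for $\beta$ is $\tau_k=w_{k+1}$ if $k<p$, and $\tau_p=\varepsilon^2w_p/64$.

**Initialization.** For $i\le p$, compute the power of two $v_i$ with $v_i^2\le w_i/w_p<4v_i^2$. Minimize $c^Tx$ over $P$. Let $x$ be the minimizer and $y_j\ge0$ the multiplier of constraint $j$. Set $k=0$.

**Step 1.** Let $z^*$ maximize $s_{k+1}(z)$ over all $z\in P$ with
$$\left|\frac{s_i(z)}{s_i(x)}-1\right|\le\frac{v_{k+1}}{4m\,v_i}\quad(i\le k),\qquad y_js_j(z)\le\frac{w_{k+1}}m\quad(j>k).\tag{3}$$
Set $x=z^*$ and increase $k$ by one.

**Step 2.** Solve (2). If $\delta^2>1/16$, replace $x$ by $x+d/(1+\rho)$ and repeat Step 2.

**Step 3.** Replace $x$ by $x+d$, and let $y_j$ $(j>k)$ be the multipliers from (2). If $\beta>\tau_k$, return to Step 2.

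**Step 4.** If $k=p$, halt with $x$. Otherwise return to Step 1.

We call the moves in Step 2 *damped* and those in Step 3 *full*. Step 1 is a call with $q=0$. Each $v_i$ is found in $O(\log(2+\log W))$ operations, by repeated squaring followed by binary search on the exponent. No square roots are taken.

## 3. The functions $F_k$ and $D$

We first describe $F_k$ near the point produced by a full step. Let
$$h(u)=u-\ln(1+u),\qquad \psi(u)=\min\{u^2,|u|\}.$$
From $h(u)=\int_0^u t(1+t)^{-1}\,dt$ we obtain
$$h(u)\ge\frac{u^2}{2(1+|u|)}\ge\frac{\psi(u)}4\quad(u>-1),\qquad h(u)\le\frac{u^2}{2(1-|u|)}\quad(|u|<1).\tag{4}$$

In this section $x$ and $y$ are the point and multipliers just after a full step of stage $k$, and $t_i$ and $\beta$ refer to that step. For $k=0$ they come from the initialization, and $\beta=0$.

**Definition.** For $z\in P$, put $u_i=s_i(z)/s_i(x)-1$ for $i\le k$, and
$$D(z)=\sum_{i\le k}w_i\psi(u_i)+\sum_{j>k}y_js_j(z).$$

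The first lemma shows that $D$ measures the excess of $F_k$ up to an error of order $\beta$.

**Lemma 1.** *For every $z\in P$,*
$$F_k(z)-F_k(x)\ge\tfrac18D(z)-2\beta .$$
*If $|u_i|\le\frac12$ for all $i\le k$, then also $F_k(z)-F_k(x)\le2D(z)+\beta$.*

**Proof.** In a full step $|t_i|\le\frac14$. The first $k$ constraints of (2) are therefore inactive, and their multipliers vanish. Before the step the $i$th slack was $s_i(x)/(1+t_i)$. Hence the optimality conditions of (2) read
$$c=\sum_{i\le k}\frac{w_i(1-t_i^2)}{s_i(x)}\,a_i+\sum_{j>k}y_ja_j,\qquad y_j\ge0,\qquad y_js_j(x)=0 .$$
For $k=0$ these are the optimality conditions of the initial linear program. Taking the inner product with $z-x$ gives
$$F_k(z)-F_k(x)=\sum_{i\le k}w_i\big(h(u_i)-t_i^2u_i\big)+\sum_{j>k}y_js_j(z).$$

We have $t_i^2|u_i|\le\frac18\psi(u_i)+2t_i^4$. For $|u_i|\le1$ this is the inequality of arithmetic and geometric means, and for $u_i>1$ it follows from $t_i^2\le1/16$. Together with (4), this proves the lower bound. For the upper bound, use $h(u_i)\le u_i^2$ and $t_i^2|u_i|\le u_i^2+t_i^4$. □

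The next lemma is the reason that $b$ and $c$ do not appear in our bounds. It shows that Step 1 lands near the minimum of $F_{k+1}$, measured in units of the new weight.

**Lemma 2.** *Let $k<p$ and $w=w_{k+1}$. If $\beta\le w$, then the point $z^*$ of Step 1 satisfies*
$$F_{k+1}(z^*)-\min_PF_{k+1}\le(7+\ln 8m)\,w .$$

**Proof.** By the choice of the $v_i$, the bound on $|u_i|$ in (3) lies between
$$\frac1{8m}\sqrt{w/w_i}\qquad\text{and}\qquad\frac1{2m}\sqrt{w/w_i}.$$
So at $z^*$ we have $|u_i|\le\frac12$, and each of the $m$ terms of $D(z^*)$ is at most $w/m$. Lemma 1 gives $F_k(z^*)-F_k(x)\le3w$.

Now take any $z\in P$ whose first $k+1$ slacks are positive, and write $D(z)=\kappa w$. For $i\le k$ we have $\psi(u_i)\le\kappa w/w_i$ and $w\le w_i$, so
$$|u_i|\le(1+\kappa)\sqrt{w/w_i}.$$
For $j>k$ we have $y_js_j(z)\le\kappa w$ and $y_js_j(x)=0$. It follows that $x+\theta(z-x)$ satisfies (3) when $\theta=1/(8m(1+\kappa))$. By the choice of $z^*$,
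$$s_{k+1}(z^*)\ge\theta\,s_{k+1}(z)>0.$$
Using the lower bound of Lemma 1 at $z$, we conclude that
$$F_{k+1}(z^*)-F_{k+1}(z)\le3w-\big(\tfrac18\kappa w-2w\big)+w\ln\big(8m(1+\kappa)\big).$$
Finally, $\ln(1+\kappa)-\kappa/8\le\ln8-7/8<2$. □

## 4. Taking Newton steps

Fix a stage $k\ge1$, and put $f=F_k/w_k$ and $\nu_i=w_i/w_k\ge1$. The two lemmas below are the usual facts about constrained Newton steps (compare [18]). We include their short proofs because the Hessian of $f$ may be singular.

The optimality of $d$ in (2) means that
$$\Big(\nabla f(x)+\sum_{i\le k}\frac{\nu_it_i}{s_i(x)}a_i\Big)^T(z-x-d)\ge0\qquad\text{for all }z\in P.\tag{5}$$
Setting $z=x$ gives
$$\nabla f(x)^Td\le-\delta^2.\tag{6}$$

**Lemma 3.** *A damped step stays in $P$, keeps the first $k$ slacks positive, and decreases $F_k$ by at least $w_k/40$.*

**Proof.** Let $\theta=1/(1+\rho)$. The point $x+\theta d$ lies in $P$ by convexity, and $|\theta t_i|\le1-\theta<1$. By (4), $h(\theta t_i)\le\theta t_i^2/2$. Hence, by (6),
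$$f(x+\theta d)-f(x)=\theta\,\nabla f(x)^Td+\sum_{i\le k}\nu_ih(\theta t_i)\le-\frac{\theta\delta^2}2\le-\frac{\delta^2}{2(1+\delta)} .$$
Since $\delta>\frac14$, the last expression is below $-1/40$. □

**Lemma 4.** *After a full step, the next Newton direction of the same stage satisfies $\delta^+\le\delta^2$.*

**Proof.** Let $x^+=x+d$, and mark quantities at $x^+$ with a plus sign. Since $s_i(x^+)=(1+t_i)s_i(x)$, the vector in parentheses in (5) equals
$$\nabla f(x^+)+\sum_{i\le k}\frac{\nu_it_i^2}{s_i(x^+)}a_i .$$
Apply (6) at $x^+$, and then (5) with $z=x^++d^+$. This gives
$$(\delta^+)^2\le-\nabla f(x^+)^Td^+\le\sum_{i\le k}\nu_it_i^2t_i^+\le\Big(\sum_{i\le k}\nu_it_i^4\Big)^{1/2}\delta^+\le\delta^2\delta^+ .\qquad\square$$

## 5. The number of steps and a linear programming alternative

We can now prove the main result.

**Theorem 1.** *For all real data satisfying the assumptions of Section 1, the algorithm returns an $\varepsilon$-center after*
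$$O\big(m\log(m+\log W)+\log\log(1/\varepsilon)\big)$$
*calls. The remaining work averages $O(mn)$ operations per call.*

**Proof.** Consider stage $k\ge1$. The preceding stage ended with $\beta\le w_k$. By Lemma 2, stage $k$ therefore begins within $(7+\ln8m)w_k$ of the minimum of $F_k$. By Lemma 4, all its damped steps precede its first full step. By Lemma 3, there are at most $40(7+\ln8m)$ of them.

Number the full steps $j=0,1,\dots$. By Lemma 4, step $j$ has $\delta\le4^{-2^j}$, and so $\beta\le w_k2^{-2^{j+3}}$. The stage thus has at most
$$1+\log_2\big(1+\log_2(w_k/\tau_k)\big)$$
full steps. The numbers $\log_2(w_k/\tau_k)$ with $k<p$ add up to $\log_2W$. By concavity, those stages have at most $p+p\log_2(1+p^{-1}\log_2W)$ full steps in all. Stage $p$ has $O(1+\log\log(1/\varepsilon))$. This proves the bound on calls. Forming the data of a call takes $O(mn)$ operations, and computing the $v_i$ is within the stated total.

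At termination, apply Lemma 1 with $z=\omega$. Since $F(\omega)\le F(x)$, we get $D(\omega)\le16\beta\le\varepsilon^2w_p/4$. Hence $|u_i|\le\varepsilon/2$ for all $i\le p$. So $s_i(x)/s_i(\omega)=1/(1+u_i)$ is within $\varepsilon$ of 1. □

To count operations we use two results, in which $M$ is an integer matrix and all other data are rational.

- Tardos [17] solves linear programs with matrix $M$ in $\mathrm{poly}(\langle M\rangle)$ operations, independent of the costs and the right-hand side.
- Cui, Li and Miao [6] minimize separable convex quadratic functions over $\{\xi: M\xi=e,\ \xi\ge0\}$ in $\mathrm{poly}(\langle M\rangle)$ operations, independent of $e$, the linear costs and the nonnegative quadratic coefficients.

**Theorem 2.** *If $A$ is an integer matrix and $b,c,w,\varepsilon$ are rational, an $\varepsilon$-center can be found in $\mathrm{poly}(\langle A\rangle)\log\log(4W/\varepsilon)$ operations.*

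**Proof.** All numbers in the algorithm are rational. In (Q), write $x$ as a difference of nonnegative vectors. Introduce $s_i-\underline s_i$ and, where it is finite, $\overline s_i-s_i$ as nonnegative variables. The objective is now separable, and the matrix is built from $\pm A$ and signed unit vectors. So [6] finds a minimizer in $\mathrm{poly}(\langle A\rangle)$ operations. Given the minimizer, the multipliers solve a system with matrix $A^T$ and sign restrictions, to which [17] applies. Now use Theorem 1. □

Suppose, for example, that the slacks are the arc flows and residual capacities of a network, and that $c$ is given by arc costs. Each call is then a quadratic minimum cost flow problem, which Végh's algorithm [20] solves in $O(m^4\log m)$ operations.

In many applications the weights are known only approximately, and the exact center for nearby weights is an acceptable answer. In that case $W$ plays no role at all. The method below combines the ordering by weight with the piecewise linear approximations of [11].

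**Theorem 3.** *For all real data satisfying the assumptions of Section 1, one can find weights $w_i'\in[w_i,(1+\varepsilon)w_i]$ and an exact minimizer of $F$ for those weights by solving $2p+1$ linear programs. Each minimizes a linear function plus convex piecewise linear functions of the slacks, with $O(m/\varepsilon)$ pieces in all, subject to bounds on the slacks. For integer $A$ and rational data, the total work is $\mathrm{poly}(\langle A\rangle,1/\varepsilon)$ operations, independent of $b$, $c$ and $w$.*

**Proof.** Given $\mu_i>0$, let $g_i$ be a convex function on $(0,\infty)$ with slope $-w_i/r$ on $[r,(1+\varepsilon)r]$ for every $r\in\mu_i(1+\varepsilon)^{\mathbb Z}$. It tends to infinity at 0. If $-y$ is a subgradient of $g_i$ at $s$, then
$$w_i\le ys\le(1+\varepsilon)w_i\le2w_i.\tag{7}$$
Put $G_k(x)=c^Tx+\sum_{i\le k}g_i(s_i(x))$. A minimizer of $G_k$ over $P$, with slacks $s_i$, has multipliers $y\ge0$ such that
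$$A^Ty=c,\qquad -y_i\in\partial g_i(s_i)\quad(i\le k),\qquad y_is_i=0\quad(i>k).$$
For $k=p$, (7) shows that this point minimizes $F$ for the weights $w_i'=y_is_i$. For $k=0$ the pair comes from one linear program. It remains to pass from $k$ to $j=k+1$ with two more.

Let $(x,y)$ be the pair for $G_k$, and let $w=w_j$. Define
$$E_i(s)=g_i(s)-g_i(s_i)+y_i(s-s_i)\quad(i\le k),\qquad E_i(s)=y_is\quad(i>k).$$
These functions are convex and nonnegative, they vanish at $s_i$, and
$$G_k(z)-G_k(x)=\sum_iE_i(s_i(z)).$$
For $i\le k$, (7) shows that $E_i$ has slope at least $w_i/(2s_i)$ on $s\ge4s_i$, and slope at most $-w_i/(2s)$ on $s\le s_i/4$. Therefore
$$E_i(s)\le2w_i\quad\text{implies}\quad s_i/219\le s\le8s_i.\tag{8}$$

The first linear program maximizes $s_j(z)$ over the points $z\in P$ with $E_i(s_i(z))\le w$ for all $i$. These conditions are bounds on the slacks. By (8), each bound is found by examining $O(1/\varepsilon)$ pieces. Let $z^*$ be the maximizer, and define $g_j$ using $\mu_j=s_j(z^*)$. This number is positive, because $x$ can be moved slightly toward a point with positive slacks.

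Let $(x',y')$ be any optimal pair for $G_j$, with slacks $s_i'$. Since $A^T(y-y')=0$,
$$\sum_{i\ne j}(s_i'-s_i)(y_i-y_i')=s_j'y_j'-s_jy_j'-s_j'y_j\le2w-E_j(s_j').$$
The $i$th term on the left is at least $E_i(s_i')$. This follows from convexity for $i\le k$ and from complementarity for $i>j$. Hence $\sum_iE_i(s_i')\le2w$.

So (8) applies to $s_i'$ for every $i\le k$. Moreover, the midpoint of $x$ and $x'$ is feasible in the first linear program, which gives $s_j'\le2\mu_j$. For a bound in the other direction, the optimality conditions at $x'$ give
$$y_j'(\mu_j-s_j')\le G_k(z^*)-G_k(x')\le G_k(z^*)-G_k(x)\le mw .$$
Since $y_j'\ge w/s_j'$, it follows that $s_j'\ge\mu_j/(m+1)$.

The second linear program minimizes $G_j$ over $P$ with slack $i\le k$ restricted to $[s_i/220,\,9s_i]$ and slack $j$ restricted to $[\mu_j/(m+2),\,3\mu_j]$. These intervals meet $O(m/\varepsilon)$ pieces. Every minimizer of $G_j$ satisfies the added bounds strictly. So the solution and its multipliers form an optimal pair for $G_j$.

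With one variable per piece, each program has a matrix built from $\pm A$ and signed unit vectors. The last assertion then follows from [17]. □

## 6. A lower bound

For fixed $m$, a call takes a bounded number of operations, by enumeration of the active constraints. Theorem 1 then gives a $\frac12$-center in $O(\log\log W)$ operations as $W\to\infty$. We show that this order is optimal for $m=3$. Lower bounds of this kind were proved by Renegar [16] for zeros of polynomials and applied to separable optimization by Hochbaum [10].

We model an algorithm as a computation tree. It may use arbitrary real constants, the four arithmetic operations and three-way comparisons.

**Theorem 4.** *Suppose a tree of depth $T$ returns a $\frac12$-center for the interval of Section 1 with weights $(t,t,1)$, for every integer $t\in[1,W]$. Then $T=\Omega(\log\log W)$.*

**Proof.** There are at most $3^T$ leaves. At each leaf the output is a rational function $R(t)$ whose numerator and denominator have degree at most $N=2^T$. We test the inputs $t=64^j\le W$. By (1), a correct output satisfies
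$$\frac1{2\sqrt3}\le R(t)\sqrt t\le\frac3{2\sqrt2}.$$
The ratio of these two bounds is less than 4.

Fix a leaf. Call $t$ *remote* if $|\zeta|/t\notin[1/(8N),8N]$ for every zero or pole $\zeta\in\mathbb C$ of $R$. There are at most $2N$ such $\zeta$, so at most $2N(2+T/3)$ test inputs are not remote. For remote $t$,
$$\big|\ln|t-\zeta|-\ln\max\{t,|\zeta|\}\big|\le\frac1{7N}.$$
The moduli $|\zeta|$ divide $(0,\infty)$ into at most $2N+1$ intervals. At the remote points of one interval, $|R(t)|$ therefore equals $Ct^\ell$ up to a factor $e^{\pm2/7}$, where $C$ and the integer $\ell$ depend only on the interval.

Since $|\ell+\frac12|\ge\frac12$, the values of $|R(t)|\sqrt t$ at two remote test inputs in one interval differ by a factor of at least $8e^{-4/7}>4$. They cannot both be correct. Thus a leaf serves at most $2N+1+2N(2+T/3)\le2^T(7+T)$ test inputs, and
$$\log_{64}W\le6^T(7+T).\qquad\square$$

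The theorem depends on the set of operations. With a square root, (1) can of course be evaluated at once.

## 7. Applications

Theorem 2 applies directly to weighted proportional fairness [13]. There one maximizes $\sum_rw_r\ln x_r$ subject to $x\ge0$ and link capacity constraints with a 0–1 matrix. For arbitrary positive rational capacities, all rates are found to relative accuracy $\varepsilon$ in a number of operations that is polynomial in the numbers of links and routes, times $\log\log(4W/\varepsilon)$. Taking equal weights and $c\neq0$ gives any prescribed point of a central path over $P$, with a bound independent of the barrier parameter.

Our main application is a problem from Section 6 of [4]:
$$\max_{x\in P}\ \prod_j\ell_j(x)^{w_j}.\tag{9}$$
The $\ell_j$ are affine, nonnegative on $P$ and not identically zero. We allow positive integer exponents written in binary. All data are integers, and $L$ denotes their total encoding length.

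Atkinson and Vaidya proposed multiplying the weights of the factors by a large number $\lambda$ and giving each constraint of $P$ weight 1. They expected that an exponentially large $\lambda$ would allow an exact solution to be isolated, as it does in linear programming. The maximizers are generally irrational. We therefore take the task to be finding the *optimal face*, that is, the set of constraints that are tight at every maximizer. Their proposal turns out to work with a doubly exponential $\lambda$, which Theorem 2 can afford.

We need two standard bounds.

- Suppose an interval or point in $\mathbb R$ is defined by an existential formula with $O(L)$ variables and $O(L)$ quadratic polynomials having $O(L)$-bit integer coefficients. Then its endpoints are roots of nonzero integer polynomials with $2^{O(L)}$-bit coefficients [5]. So a nonzero endpoint has absolute value at least
$$\gamma=2^{-2^{CL}},\tag{10}$$
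where $C$ is a large constant integer.
- Suppose a nonempty polyhedron has an integer matrix of encoding length $O(L)$ and any real right-hand side. Then the distance of a point from it is at most $2^{O(L)}$ times the largest constraint violation [12].

**Theorem 5.** *The optimal face of (9) can be found in $\mathrm{poly}(L)$ operations. So can the sign of a coordinate of a weighted analytic center with integer data of length $L$.*

**Proof.** By strict concavity of the logarithm, each $\ell_j$ has a single value $\sigma_j>0$ on the set $X^*$ of maximizers. Thus $X^*=\{x\in P:\ell_j(x)=\sigma_j\text{ for all }j\}$. Let $\bar u_i$ be the maximum of $s_i$ on $X^*$. The set $X^*$ is described by the existence of $y\ge0$ and $z$ with
$$Ax\ge b,\qquad y_is_i(x)=0,\qquad z_j\ell_j(x)=w_j,\qquad A^Ty+\sum_jz_j\nabla\ell_j=0 .$$
By (10), either $\bar u_i=0$ or $\bar u_i\ge\gamma$.

Let $x$ be the center with weights $\lambda w_j$ on the constraints $\ell_j\ge0$ and weight 1 on the constraints of $P$. Let $x^*\in X^*$. The gradient of the barrier vanishes at $x$, and its inner product with $x^*-x$ gives
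$$\sum_i\frac{s_i(x^*)}{s_i(x)}+\lambda\sum_jw_j\Big(\frac{\sigma_j}{\ell_j(x)}-1\Big)=m .$$
The optimality of $x^*$ gives $\sum_jw_j(\ell_j(x)/\sigma_j-1)\le0$. Adding $\lambda$ times this inequality, we obtain
$$\sum_i\frac{s_i(x^*)}{s_i(x)}+\lambda\sum_jw_j\frac{(\ell_j(x)-\sigma_j)^2}{\ell_j(x)\sigma_j}\le m .$$

The first sum shows that $s_i(x)\ge\bar u_i/m$. The second shows that $|\ell_j(x)-\sigma_j|\le2^{O(L)}\lambda^{-1/2}$, because $\ell_j\le2^{O(L)}$ on $P$. By [12], $x$ is within $2^{O(L)}\lambda^{-1/2}$ of $X^*$. Hence
$$\bar u_i/m\le s_i(x)\le\bar u_i+2^{O(L)}\lambda^{-1/2}.$$

Take $\lambda=\gamma^{-4}$, which is computed by $O(L)$ squarings. If $C$ is large enough, the $i$th slack of a $\frac12$-center is below $\gamma/(4m)$ exactly when $\bar u_i=0$. Since $\log\log W=O(L)$, Theorem 2 finds such a center in $\mathrm{poly}(L)$ operations.

For the second assertion, the center is defined by $Ax\ge b$, $y_is_i(x)=w_i$ and $A^Ty=0$. So (10) applies to each of its coordinates. Since $A$ has full column rank, an $\varepsilon$-center is within $2^{O(L)}\varepsilon$ of $\omega$. Apply Theorem 2 with $\varepsilon=\gamma^2$. □

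The doubly exponential quantities are not an artifact of the proof. The problem PosSLP asks whether a given straight-line program, starting from 1 and using $+$, $-$ and $\times$, computes a positive integer. It is not known to be in P. Allender et al. [2] showed that a decision problem solvable in polynomially many unit-cost rational operations is solvable in polynomial time with a PosSLP oracle.

Our reduction in the other direction simulates the program with very small numbers, so that higher order terms are negligible. This device is familiar from [8, 15].

**Theorem 6.** *Each of the following problems is polynomial-time Turing equivalent to PosSLP:*

*(i) deciding whether a given coordinate of the analytic center of an integer system $Ax\ge b$ is positive;*

*(ii) finding the optimal face of (9), even with all exponents equal to 1.*

*Moreover, there are instances of (9) with a unique maximizer at which a slack is positive but at most $2^{-2^{L^{\Omega(1)}}}$.*

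**Proof.** Theorem 5 and [2] reduce both problems to PosSLP. For the converse, let a program compute $\alpha_0=1,\alpha_1,\dots,\alpha_r$. After replacing its output by twice that output minus one, we may assume $\alpha_r\ne0$.

We first arrange the computation in layers. Put $\alpha^j=(\alpha_0,\dots,\alpha_j)$. Each entry of $\alpha^{j+1}$ is a sum of at most two signed products of two entries of $\alpha^j$. Indeed, a copy is $\alpha_i\alpha_0$, and a sum or difference is $\alpha_i\alpha_0\pm\alpha_{i'}\alpha_0$. In front of the program we place $q$ layers that each square a single number.

This defines homogeneous quadratic maps $Q_1,\dots,Q_{q+r}$ with $\|Q_l(u)\|\le2\|u\|^2$, where all norms are maximum norms. Introduce a vector of variables $x^l$ for each layer $l\ge1$. Let $x^0$ be a small constant $\tau$, to be chosen below. The scalar $x^q$ plays the part of $\alpha^0$.

Suppose the product $ab$ occurs in the formula for the variable $v$, with any minus sign absorbed into $b$. For this triple $(v,a,b)$ we impose four constraints,
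$$1+v\pm(a+b)\ge0,\qquad1-v\pm(a-b)\ge0 .$$
Their logarithmic barrier is
$$\varphi(v,a,b)=-\ln\big((1+v)^2-(a+b)^2\big)-\ln\big((1-v)^2-(a-b)^2\big).$$
Its Taylor series at 0 begins $2v^2+2a^2+2b^2-8vab$, and every term has even degree in $(a,b)$. So for $|v|\le\frac18$ and $u=\max\{|a|,|b|\}\le\frac18$,
$$\partial_v\varphi=4v-8ab+O(|v|^3+|v|u^2+u^4),\qquad\partial_a\varphi=4a+O(|v|u+u^3),$$
and similarly for $b$.

Choose an integer $K=O(r)$, at least 16, that exceeds the number of occurrences of each variable in the triples. Add triples $(v,0,0)$ until every variable occurs exactly $K$ times. These triples also make the polytope bounded. Let $\Phi$ be the total barrier. Put $\mu_l=\|x^l\|$ and $\mu_{q+r+1}=0$. When all $\mu_l\le\frac18$, there is an absolute integer constant $C_0$ such that
$$\Big\|\frac{\nabla_{x^l}\Phi}{4K}-x^l+\frac2KQ_l(x^{l-1})\Big\|\le C_0\Big(\mu_{l-1}^4+\mu_l\big(\mu_{l-1}^2+\mu_l^2+\mu_{l+1}\big)\Big).\tag{11}$$

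Set $\tau=1/(12C_0K)$, and clear denominators in the constraints. This does not move the analytic center. Consider the cube on which all variables lie in $[-\tau,\tau]$. By (11), $\partial_v\Phi$ has the sign of $v$ on the facets $v=\pm\tau$. So the minimizer of $\Phi$ over the cube is interior, and it is the analytic center.

From now on $x$ is this center. By (11),
$$\mu_l\le\tfrac14\mu_{l-1}^2+C_0\mu_{l-1}^4+3C_0\tau\mu_l ,$$
which implies $\mu_l\le\mu_{l-1}^2$. Substituting this back into (11) gives
$$\Big\|x^l-\frac2KQ_l(x^{l-1})\Big\|\le4C_0\mu_{l-1}^4.\tag{12}$$
Since $4C_0\tau^2<2/K$, the first $q$ layers are positive. Thus $\eta=2x^q/K$ satisfies $0<\eta\le2^{-2^q}$.

Rescale the later layers by putting $Z^j=(2/K)\,x^{q+j}/\eta^{2^j}$. Then $Z^0=1$, and (12) gives
$$\|Z^{j+1}-Q_{q+j+1}(Z^j)\|\le C_0K^3\eta^2\|Z^j\|^4 .$$
Let $M=2^{2^r}$, so that $\|\alpha^j\|\le M/2$ for all $j$. Let $e_j=\|Z^j-\alpha^j\|$. As long as $e_j\le1$, we have $\|Z^j\|\le M$ and
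$$e_{j+1}\le4Me_j+C_0K^3M^4\eta^2 .$$
Choose $q=O(r)$ so large that $(5M)^rC_0K^3M^4\,2^{-2^{q+1}}<1$. By induction $e_j<1$ for all $j\le r$. Since $\alpha_r$ is a nonzero integer, the corresponding coordinate $x_{\rm out}$ of the center has the sign of $\alpha_r$. This proves (i).

For (ii), maximize the product of all the affine forms above over the part of the cube where $x_{\rm out}\ge0$. The forms are positive there, and $\Phi$ is strictly convex. If $\alpha_r<0$, the maximizer lies on the facet $x_{\rm out}=0$. If $\alpha_r>0$, it is the analytic center, and its slack in that constraint lies in $(0,\tau^{2^{q+r}}]$. The encoding length is polynomial in $r$, so this also proves the last assertion. □

In linear programming, one isolates a solution by treating all slacks below $2^{-O(L)}$ as zero. The last assertion shows that this rule can select the wrong face for (9). More generally, unless PosSLP is in P, no method based on an exponentially large $\lambda$ can isolate the optimal face in polynomial time.

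## 8. Conclusions

For a fixed number of constraints $m\ge3$, the worst-case cost of locating the weighted analytic center to within a constant factor in every slack is $\Theta(\log\log W)$ operations. For integer matrices the upper bound holds with a factor polynomial in the size of $A$ and independent of $b$. The dependence on $W$ comes only from the sensitivity of light slacks to heavy weights, and it disappears when the weights may be perturbed slightly. Exact questions about the center, and about products of linear functions, have the complexity of PosSLP.

We have not determined whether the factor $m$ in front of $\log\log W$ is needed in the number of calls. Nor have we determined how much of the dependence on $W$ remains when square roots are allowed. Our method also relies on exact minimization over a polyhedron, and curved regions would need a replacement for that step.
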